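\documentclass[11pt,a4paper]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{lem}[Def]{Lemma}
\newtheorem{prop}[Def]{Proposition}
\newtheorem{thm}[Def]{Theorem}
\newtheorem{ex}[Def]{Example}
\newtheorem{nt}[Def]{Notation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal U}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\one}{\mathbf 1}

\title{Optimal Capital Injections under Negative Interest Rates:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
An insurer keeps its surplus, a Brownian motion with positive drift, non-negative by injecting capital. The injections are discounted at a rate given by a Markov chain with one positive and one non-positive state. Under a well-posedness condition on the rates and the switching intensities, Eisenberg and Kr\"uhner showed that a recursion of free-boundary problems converges to the value function and that a barrier strategy is optimal. We give a short proof under the same condition. Written for the derivatives, the recursion becomes an explicit contraction in which no barrier appears. Convexity, smooth fit and the Hamilton--Jacobi--Bellman equation can be read off from its formula. The convergence of the functions and of their first two derivatives is uniform on the half-line and geometric. We also correct the formula for the optimal strategy given in the arXiv version of their paper.

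\medskip\noindent
\textbf{Key words:} capital injections, negative interest rate, Markov switching, barrier strategy, Wiener--Hopf factorisation.

\smallskip\noindent
\textit{2020 Mathematics Subject Classification:} Primary 93E20; Secondary 49L20, 91G05.
\end{abstract}

\section{Introduction}
When should the owners of an insurance company supply fresh capital? As long as interest rates are positive, a payment becomes cheaper by being postponed, and they should wait until the surplus is exhausted. A negative rate reverses this incentive. If periods of both kinds alternate, the saving from paying early has to be weighed against the chance that the money will be needed only much later, or never.

Eisenberg and Kr\"uhner \cite{ek} studied this question for a Brownian surplus and an interest rate with two states. Their main result \cite[Theorem 3.7]{ek} says that the surplus should be kept above a level $b\ge0$ in the non-positive state and above zero in the positive state, and that the value function is the smooth limit of a recursion. In their proof, smooth fit, convexity, monotonicity of the recursion, the variational inequality and the convergence of the derivatives each require a separate argument. Among the tools are a sign analysis of third derivatives, a comparison principle for differential equations and a convergence criterion for convex functions.

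Recursions over the switching times are common in this area. Jiang and Pistorius \cite{jp} obtain the value of a dividend problem as the fixed point of a contraction. They optimise over barriers in each step, and then prove smooth fit, concavity and optimality in turn. For dividend problems with capital injections see Noba et al.\ \cite{npy} and, for a general modulating process, Noba \cite{noba}. The discount rates in these three papers are positive. A recursive treatment of capital injections with a switching reinsurance price is given by Eisenberg et al.\ \cite{efs}.

We take the idea of a contraction from \cite{jp} and combine it with two other known ideas. One is to study the derivative of the value function, which in singular control is typically the value of a stopping problem, see Karatzas and Shreve \cite{ks}. The other is to solve a one-sided stopping problem by placing a truncation between the two Wiener--Hopf factors. This is the method of Boyarchenko and Levendorski\u{\i} \cite{bl1}, who also iterate it in regime-switching models \cite{bl2}. For the use of the factorisation in singular control see Sexton \cite{sexton}. No result of these papers is needed below.

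Our observation is that one step of the recursion in \cite{ek} acts on the negative derivative as follows: take a weighted average to the right, cut off at $1$, and average to the left. This map is visibly Lipschitz continuous and preserves monotonicity, and the second average makes its output continuously differentiable. The well-posedness condition of \cite{ek}, which is \eqref{eq:ass} below, says exactly that the two Lipschitz constants have a product less than one. Banach's fixed point theorem and the single identity \eqref{eq:key} then replace the five arguments listed above. The verification step, for which \cite{ek} refers to the literature, is included.

Section 2 contains the model and an estimate for the discount factor. In Section 3 we give the verification argument, solve the recursion and prove the main result, Theorem \ref{thm:main}. The appendix, which the proof does not use, explains the corrections to the statement in \cite{ek}.

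\section{Model Setup}
Let $\mathcal F$ be a filtration satisfying the usual conditions, $W$ a standard $\mathcal F$-Brownian motion, and $X_t=x+\mu t+\sigma W_t$ with $x\ge0$ and $\mu,\sigma>0$. The interest rate $r$ is a right-continuous $\mathcal F$-Markov chain on $\mathcal S=\{\delta_1,\delta_2\}$, where $\delta_1\le0<\delta_2$. It leaves $\delta_i$ at rate $\lambda_i>0$. We write $D_t:=\exp(-\int_0^tr_s\md s)$ for the discount factor.

A strategy $Y$ is admissible if it is adapted, right-continuous and non-decreasing, with $Y_{0-}=0$ and $X^Y:=X+Y\ge0$. In particular, a lump sum may be paid at time zero. The smallest admissible strategy is $Y^0_t:=\sup_{s\le t}(-X_s)^+$, and we put $X^0:=X+Y^0$. For $X_0=x$ and $r_0=\eta$, the cost of $Y$ and the value function are
\[
V^Y(x,\eta):=\E_{x,\eta}\Big[\int_{[0,\infty)}D_t\md Y_t\Big],\qquad V(x,\eta):=\inf_{Y\text{ admissible}}V^Y(x,\eta).
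\]
Throughout the paper we impose the condition of \cite{ek}.

\medskip\noindent\textbf{Assumption:}
\begin{equation}\label{eq:ass}
\delta_1>-\frac{\lambda_1\delta_2}{\lambda_2+\delta_2}.
\end{equation}

\begin{nt}
The indices $i,j$ always satisfy $\{i,j\}=\{1,2\}$. Both a prime and $\partial$ denote differentiation in $x\in\R_+=[0,\infty)$.
\begin{itemize}
\item Let $q_i:=\lambda_i+\delta_i$, $\rho_i:=\lambda_i/q_i$ and $\rho:=\rho_1\rho_2$. Condition \eqref{eq:ass} can be written as $q_1>\lambda_1\lambda_2/q_2$. Hence $q_1>0$ and $\rho<1$. Note also that $\rho_2<1\le\rho_1$.
\item Let $\mathcal L_if:=\frac{\sigma^2}2f''+\mu f'-q_if$ and
\[
A_i:=\frac{\sqrt{\mu^2+2\sigma^2q_i}+\mu}{\sigma^2}>0,\qquad
\tilde A_i:=\frac{\sqrt{\mu^2+2\sigma^2q_i}-\mu}{\sigma^2}>0.
\]
Since $A_i\tilde A_i=2q_i/\sigma^2$ and $A_i-\tilde A_i=2\mu/\sigma^2$, we have
\begin{equation}\label{eq:fact}
\mathcal L_i=-q_i\,(1-\partial/\tilde A_i)(1+\partial/A_i).
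\end{equation}
\item For $f:\R_+\times\mathcal S\to\R$ let $\mathcal Gf(x,\delta_i):=\mathcal L_if(x,\delta_i)+\lambda_if(x,\delta_j)$. The Hamilton--Jacobi--Bellman (HJB) equation is $\min\{\mathcal Gf,\,1+f'\}=0$.
\end{itemize}
\end{nt}

The discount factor may grow while $r=\delta_1$. The following estimate is all we need to know about it.

\begin{prop}\label{p:discount}
The variable $\sup_{t\ge0}D_t$ is integrable, and $D_t\to0$ almost surely as $t\to\infty$.
\end{prop}
\begin{proof}
Let $\tau_0=0$ and let $\tau_1<\tau_2<\dots$ be the switching times. The holding times are independent, and $\E[e^{-\delta_iT}]=\rho_i$ for $T\sim\mathrm{Exp}(\lambda_i)$. Thus $\E[D_{\tau_{2k}}]=\rho^k$ and $\E[D_{\tau_{2k+1}}]\le\rho_1\rho^k$, so $\sum_kD_{\tau_k}$ is integrable. Both claims follow because $D$ is monotone between switching times.
\end{proof}

\section{The Value Function and the Optimal Strategy}
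We first state conditions under which a function is the value function. Then we show that the limit of the recursion satisfies them.

\subsection{Performance of barrier strategies}
The following verification argument is standard, compare \cite[Theorem 2.1]{jp}.

\begin{prop}\label{p:ver}
Let $f:\R_+\times\mathcal S\to\R$ be bounded and $\mathcal C^2$ in $x$, and let $\beta:\mathcal S\to\R_+$. Suppose that
\begin{equation}\label{eq:ver}
\begin{aligned}
\mathcal Gf(x,\eta)&\ge0, &&\text{with equality for }x\ge\beta(\eta),\\
1+f'(x,\eta)&\ge0, &&\text{with equality for }x\le\beta(\eta).
\end{aligned}
\end{equation}
Then $f=V$, and the strategy $Y^\beta_t:=\sup_{s\le t}(\beta(r_s)-X_s)^+$ is optimal.
\end{prop}
\begin{proof}
Let $Y$ be admissible with continuous part $Y^c$, and put $Z:=X^Y$, $Z_{0-}:=x$. We apply It\^o's formula. If $r$ and $Y$ jump simultaneously, we count the jump of $r$ first. This gives
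\begin{equation}\label{eq:ito}
D_tf(Z_t,r_t)+\int_{[0,t]}D_s\md Y_s=f(x,\eta)+M_t+R_t .
\end{equation}
Here $M$ is a local martingale with $M_0=0$, made up of the Brownian integral and the compensated jumps caused by $r$, and
\begin{align*}
R_t:={}&\int_0^tD_s\,\mathcal Gf(Z_s,r_s)\md s+\int_0^tD_s\big(1+f'(Z_s,r_s)\big)\md Y^c_s\\
&+\sum_{0\le s\le t}D_s\int_{Z_{s-}}^{Z_s}\big(1+f'(z,r_s)\big)\md z .
\end{align*}
By \eqref{eq:ver}, all integrands in $R$ are non-negative. Take expectations in \eqref{eq:ito} along bounded stopping times which localise $M$ and increase to infinity. The expectation of the first term tends to zero by Proposition \ref{p:discount} and dominated convergence. Monotone convergence yields
\begin{equation}\label{eq:gap}
V^Y(x,\eta)=f(x,\eta)+\E_{x,\eta}[R_\infty]\ge f(x,\eta).
\end{equation}

Now let $Y=Y^\beta$. Then $Z_t\ge\beta(r_t)$ for all $t$, so $Y$ is admissible and the first term of $R$ vanishes. If $Z_t>\beta(r_t)$, then by right-continuity $Y_{t+\varepsilon}=Y_{t-}$ for some $\varepsilon>0$. Hence $\mathrm dY$ is carried by the times $t$ with $Z_t=\beta(r_t)$. At those times $1+f'(\cdot,r_t)=0$ on $[0,Z_t]$, so the other two terms of $R$ vanish as well. Thus $V^{Y^\beta}=f$.
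\end{proof}

\subsection{Recursion}
We recall the functions $V_n$ and the barriers $b_n$ of \cite[Section 3.2]{ek}. Whenever an index $n$ is present, $i=1$ for odd $n$ and $i=2$ for even $n$.

\subsubsection{Initial step and further steps}
Let $V_0(x):=e^{-A_2x}/A_2$. For even $n$ let $b_n:=0$. For odd $n$ let $b_n$ be the minimiser of
\[
g_{n-1}(z):=z+\E_0\big[e^{-\delta_1T}V_{n-1}(z+X^0_T)\big],\qquad z\ge0,
\]
where $X_0=0$ and $T\sim\mathrm{Exp}(\lambda_1)$ is independent of $X$. For $n\ge1$ the function $V_n$ is defined by
\begin{equation}\label{eq:rec}
\begin{gathered}
\mathcal L_iV_n+\lambda_iV_{n-1}=0\ \text{ on }[b_n,\infty),\\
V_n'=-1\ \text{ on }[0,b_n],\qquad \lim_{x\to\infty}V_n(x)=0 .
\end{gathered}
\end{equation}
Lemma \ref{l:rec} will show that $b_n$ and $V_n$ exist and are unique.

\subsubsection{One step without a barrier}
Let $\U$ be the set of continuous, non-increasing, integrable functions $u:\R_+\to[0,1]$. Such functions vanish at infinity. The set $\U$ is complete for the norm
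\[
\|u\|:=\sup_{x\ge0}|u(x)|+\int_0^\infty|u(x)|\md x .
\]
For $u\in\U$ define $Ju(x):=\int_x^\infty u(y)\md y$ and
\begin{align}
K_iu(x)&:=\rho_i\int_0^\infty\tilde A_ie^{-\tilde A_iy}\,u(x+y)\md y,\label{eq:K}\\
\Phi_iu(x)&:=e^{-A_ix}+\int_0^xA_ie^{-A_iy}\,\big(1\wedge K_iu(x-y)\big)\md y.\label{eq:Phi}
\end{align}
In the next two lemmas we abbreviate $h:=K_iu$, $m:=1\wedge h$ and $w:=\Phi_iu$. Substituting $z=x+y$ in \eqref{eq:K} and $z=x-y$ in \eqref{eq:Phi} shows that $h$ and $w$ are $\mathcal C^1$, with
\begin{equation}\label{eq:first}
h'=\tilde A_i(h-\rho_iu),\qquad w'=A_i(m-w).
\end{equation}

\begin{lem}\label{l:lip}
The map $\Phi_i$ sends $\U$ into $\U$, preserves the pointwise order, and satisfies $\|\Phi_iu-\Phi_iv\|\le\rho_i\|u-v\|$ for $u,v\in\U$.
\end{lem}
\begin{proof}
Apart from the factor $\rho_i$ and the fixed term $e^{-A_ix}$, the map consists of two averages of translates and a truncation. Each of these operations preserves the order. None of them increases the supremum norm or the $L^1$-norm of a difference, by Fubini's theorem and $|1\wedge a-1\wedge c|\le|a-c|$. This proves the last two claims. The choice $v=0$ shows that $w$ is integrable.

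Extend $m$ by the value $1$ to $(-\infty,0)$. Then $m$ is non-increasing with values in $[0,1]$, and hence so is $w(x)=\int_0^\infty A_ie^{-A_iy}m(x-y)\md y$.
\end{proof}

The barrier is recovered as the point where the truncation ceases to act:
\[
\beta_i(u):=\min\{x\ge0:K_iu(x)\le1\}.
\]
Since $K_iu\le\rho_iu$, this number is finite, and $\beta_2(u)=0$.

\begin{lem}\label{l:key}
Let $u\in\U$ and $\beta:=\beta_i(u)$.
\begin{itemize}
\item[(a)] We have $\{h>1\}=[0,\beta)$, $h<1$ on $(\beta,\infty)$, and $\{w=1\}=[0,\beta]$.
\item[(b)] The function $Jw$ is $\mathcal C^2$, and $\mathcal L_i(Jw)+\lambda_iJu\ge0$ with equality on $[\beta,\infty)$.
\end{itemize}
\end{lem}
\begin{proof}
(a) Since $u$ decreases to zero, the inequality $h\le\rho_iu$ is strict wherever $h>0$. By \eqref{eq:first}, $h$ is strictly decreasing as long as it is positive. This gives the claims on $h$. The claim on $w$ follows from $1-w(x)=\int_0^xA_ie^{-A_iy}(1-m(x-y))\md y$.

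(b) The function $Jw$ is $\mathcal C^2$ because $w$ is $\mathcal C^1$. Integrating \eqref{eq:first} over $[x,\infty)$ gives
\[
(1-\partial/\tilde A_i)Jh=\rho_iJu,\qquad(1+\partial/A_i)Jw=Jm .
\]
With \eqref{eq:fact}, $\lambda_i=q_i\rho_i$ and $h-m=(h-1)^+$ we obtain
\begin{equation}\label{eq:key}
\begin{aligned}
\mathcal L_i(Jw)+\lambda_iJu&=q_i(1-\partial/\tilde A_i)J(h-m)\\
&=q_i\,J\big((h-1)^+\big)+\frac{q_i}{\tilde A_i}\,(h-1)^+ .
\end{aligned}
\end{equation}
The right-hand side is non-negative, and by (a) it vanishes on $[\beta,\infty)$.
\end{proof}

Put $u_{-1}:=0$ and $u_n:=\Phi_iu_{n-1}$ for $n\ge0$. This iteration reproduces the recursion of \cite{ek}.

\begin{lem}\label{l:rec}
For all $n\ge0$ we have $b_n=\beta_i(u_{n-1})$ and $V_n=Ju_n$.
\end{lem}
\begin{proof}
The case $n=0$ holds because $u_0(x)=e^{-A_2x}$. Let $n\ge1$ and suppose that $V_{n-1}=Ju_{n-1}$. If $n$ is even, then $b_n=0=\beta_2(u_{n-1})$.

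If $n$ is odd, let $S\sim\mathrm{Exp}(q_1)$ be independent of $X$, and let $X_0=0$. By time reversal, $X^0_S$ has the law of $\sup_{s\le S}X_s$. This law is $\mathrm{Exp}(\tilde A_1)$, because the first passage time $H_y$ of $X$ at $y\ge0$ satisfies the classical formula $\E_0[e^{-q_1H_y}]=e^{-\tilde A_1y}$. Therefore
\[
g_{n-1}(z)=z+\rho_1\E_0\big[V_{n-1}(z+X^0_S)\big],\qquad g_{n-1}'=1-K_1u_{n-1}.
\]
By Lemma \ref{l:key}(a), the unique minimiser is $\beta_1(u_{n-1})$.

In both cases $Ju_n$ solves \eqref{eq:rec} by Lemma \ref{l:key}. The difference of two solutions equals $c_1e^{\tilde A_ix}+c_2e^{-A_ix}$ on $[b_n,\infty)$, vanishes at infinity and has zero derivative on $[0,b_n]$. Hence it is zero.
\end{proof}

We can now prove \cite[Theorem 3.7]{ek}, with a rate of convergence and with the corrections explained in the appendix.

\begin{thm}\label{thm:main}
Assume \eqref{eq:ass}, so that $\rho=\frac{\lambda_1\lambda_2}{(\lambda_1+\delta_1)(\lambda_2+\delta_2)}\in(0,1)$.
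\begin{itemize}
\item[(i)] The functions $V(\cdot,\delta_1)$ and $V(\cdot,\delta_2)$ are positive, strictly decreasing, convex and $\mathcal C^2$ on $\R_+$, and $V$ solves the HJB equation.
\item[(ii)] There is a constant $C$ such that, for all $n\ge0$, $x\ge0$ and $k\in\{0,1,2\}$,
\[
\big|V_{2n}^{(k)}(x)-V^{(k)}(x,\delta_2)\big|+\big|V_{2n+1}^{(k)}(x)-V^{(k)}(x,\delta_1)\big|\le C\rho^n .
\]
\item[(iii)] The sequence $(b_{2n+1})$ is non-decreasing and has a finite limit $b$. If $b>0$, then $V''(b,\delta_1)=0$.
\item[(iv)] The strategy with barrier $b$ in state $\delta_1$ and barrier $0$ in state $\delta_2$ is optimal. It is given by
\[
Y^*_t=\sup_{s\in[0,t]}\big(b\,\one_{\{r_s=\delta_1\}}-X_s\big)^+,\qquad t\ge0 .
\]
\end{itemize}
\end{thm}
\begin{proof}
By Lemma \ref{l:lip}, $\Phi_2\circ\Phi_1$ is a contraction of $\U$ with constant $\rho$. Let $v_2$ be its fixed point and $v_1:=\Phi_1v_2$, so that $v_i=\Phi_iv_j$. Define
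\[
f(\cdot,\delta_i):=Jv_i,\qquad\beta(\delta_i):=\beta_i(v_j).
\]
Then $f$ is bounded and $1+f'(\cdot,\delta_i)=1-v_i\ge0$. Lemma \ref{l:key} with $u=v_j$ shows that $f$ is $\mathcal C^2$ and satisfies \eqref{eq:ver}. By Proposition \ref{p:ver}, $V(\cdot,\delta_i)=Jv_i$ and $Y^\beta$ is optimal. Since $v_i$ is non-increasing and $v_i(x)\ge e^{-A_ix}>0$, we have (i).

Lemma \ref{l:lip} gives $\|u_n-v_i\|=O(\rho^{n/2})$. As $V_n-V(\cdot,\delta_i)=Ju_n-Jv_i$ by Lemma \ref{l:rec}, this is (ii) for $k=0,1$. For $k=2$, the second equation in \eqref{eq:first} yields
\[
|u_n'-v_i'|\le A_i\big(\rho_i\|u_{n-1}-v_j\|+\|u_n-v_i\|\big)=O(\rho^{n/2}).
\]

Since $u_1\ge0=u_{-1}$ and the maps $\Phi_i$ preserve the order, $u_{n+2}\ge u_n$ for all $n$. Thus $K_1u_{2n}\uparrow K_1v_2$, and the sets $[0,b_{2n+1})=\{K_1u_{2n}>1\}$ increase to $\{K_1v_2>1\}=[0,\beta(\delta_1))$. Hence $b_{2n+1}\uparrow b=\beta(\delta_1)<\infty$. The $\mathcal C^2$-function $V(\cdot,\delta_1)$ is affine on $[0,b]$, which proves (iii). Finally, $\beta(\delta_2)=0$, so $Y^*=Y^\beta$ and (iv) follows.
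\end{proof}

The next example carries out one step of the iteration and shows that the case $b>0$ occurs.

\begin{ex}\label{ex}
Take $\mu=1$, $\sigma^2=2$, $\lambda_1=12$, $\delta_1=-10$, $\lambda_2=1/4$ and $\delta_2=7/4$. These values are chosen for easy arithmetic. Then $q_i=2$, $A_i=2$, $\tilde A_i=1$, $\rho_1=6$ and $\rho=3/4$, so \eqref{eq:ass} holds. From $u_0(x)=e^{-2x}$ we get $K_1u_0(x)=2e^{-2x}$, and therefore
\[
b\ge b_1=\tfrac12\ln2>0 .
\]
For $z:=x-b_1\ge0$, formula \eqref{eq:Phi} gives $u_1(x)=(1+2z)e^{-2z}$. Hence $V_1(x)=(1+z)e^{-2z}$ and $V_1''(x)=4ze^{-2z}$, which vanishes at the barrier $b_1$.
\end{ex}

\appendix
\section{Appendix}
Here we compare Theorem \ref{thm:main} with the wording of the arXiv version of \cite{ek}. We have not compared it with the journal version.

The statement of \cite[Theorem 3.7]{ek} defines $b$ as $\lim b_{2n}$. This is a misprint, since $b_{2n}=0$, and the proof there uses $\lim b_{2n+1}$. Also, the inequality $b_{n+2}\le b_n$ in \cite[Lemma 3.5]{ek} should be reversed, by Theorem \ref{thm:main}(iii).

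More importantly, the barrier strategy is written there as
\[
\hat Y_t=\sup_{s\le t}\max\big\{0,\,-I_s,\,(b-I_s)\one_{\{r_s=\delta_1\}}\big\},\qquad I_s:=\inf_{u\le s}X_u .
\]
Replacing $I_s$ by $X_s$ gives $Y^*$. For $b=0$ the two strategies coincide. For $b>0$ the replacement is necessary, because $\hat Y$ can push the surplus beyond the barrier.

\begin{prop}
If $b>0$, then $V^{\hat Y}(0,\delta_2)>V(0,\delta_2)$.
\end{prop}
\begin{proof}
Let $x=0$ and $r_0=\delta_2$. Before the first switching time $\tau_1$ we have $\hat Y=-I=Y^0$, and $\hat Y_{\tau_1}=b-I_{\tau_1}$. So at time $\tau_1$ the surplus jumps from $X^0_{\tau_1}$ to $X^0_{\tau_1}+b$. Moreover,
\[
\Prob(X^0_{\tau_1}=0)=\lambda_2\,\E\Big[\int_0^{\tau_1}\one_{\{X^0_s=0\}}\md s\Big]=0 ,
\]
so the jump almost surely ends strictly above $b$. By Lemma \ref{l:key}(a), $1+V'(z,\delta_1)=1-v_1(z)>0$ for $z>b$. Hence $R_\infty>0$ almost surely in \eqref{eq:gap}, applied with $f=V$ and $Y=\hat Y$.
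\end{proof}

\end{document}
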